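\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem*{rmk}{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Kc{\mathcal{K}}
\def\Bc{\mathcal{B}}
\def\Ec{\mathcal{E}}
\def\Pc{\mathcal{P}}
\def\Cw{\mathcal{C}_\omega}
\def\MI{\mathrm{MI}}
\def\gd{\nabla}
\def\ep{\epsilon}
\def\om{\omega}

\title{The Communication Cost of Smooth Approximations\\ in Distributed Non-convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed algorithms for non-convex optimization usually require Lipschitz gradients. Kao and Subramanian [arXiv:1706.02599] relax this by letting each node replace its objective with a smooth approximation. For unbounded gradients, their theorem assumes that the gradients of the approximations add up, in the limit, to the gradient of the total objective. We determine what it costs to guarantee this. Let the objectives be $\gamma$-H\"older in $d\ge2$ variables, $0<\gamma\le1$, and let the feasible set be compact and convex with non-empty interior. A single objective has an $\ep$-accurate approximation whose gradient has Lipschitz constant of order $\ep^{1-2/\gamma}$ in every dimension. We prove that, for small $\ep$, three or more nodes must either accept a constant larger by a factor of order $d^{1-\gamma/2}$, or communicate on the order of $\ep^{-d/\gamma}$ bits to form their approximations (the constant in the bit count depends on the feasible set). Otherwise there are objectives that sum to zero whose approximations sum to a function with gradient at least of order $\ep^{1-1/\gamma}$ at some point. This holds for arbitrary measurable rules with unlimited computation. When the total objective has a Lipschitz gradient, either price suffices, and two nodes need pay neither. The bounds extend to all concave moduli of continuity.
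\end{abstract}

\section{Introduction}\label{sec:intro}
Many tasks in communication networks, estimation and learning ask a group of nodes to minimize a sum $F=\sum_{i=1}^If_i$, where only node $i$ knows $f_i$. For non-convex objectives, the \emph{NEXT} algorithm of Di Lorenzo and Scutari \cite{NEXT} finds stationary solutions by combining local convex models with gradient tracking. Its analysis needs every $\gd f_i$ to be Lipschitz.

Kao and Subramanian \cite{KS} extend \emph{NEXT} to objectives with non-Lipschitz and even unbounded gradients. At iteration $n$, node $i$ uses a uniform approximation $f^*_{i,n}$ of $f_i$ whose gradient has Lipschitz constant $L_{i,n}$. Their step-size conditions limit the growth of $L_{i,n}$, so one wants the smallest constant for a given accuracy. As a general construction they suggest the Lasry--Lions envelope \cite{LL}, whose constant does not depend on the dimension. For unbounded gradients, however, \cite[Theorem 3.1(b)]{KS} also assumes
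\begin{equation}\label{eq:cons}
\gd F^*_n\to\gd F,\qquad\text{where }F^*_n=\textstyle\sum_if^*_{i,n}.
\end{equation}
This condition couples the choices of the nodes, and no node can check it alone.

\paragraph{Motivating Example}
In \cite[Example 4.6]{KS}, three nodes hold $x^2-x\ln2$, $x\ln(8/x^2)$ and $-x\ln(4/x^2)$. The singularities cancel and $F(x)=x^2$. Replacing $x^2$ by $x^2+\delta_n$ in both logarithms, with $\delta_n\to0$, gives \eqref{eq:cons}. If the second node uses $1.1\delta_n$ instead, each approximation still converges uniformly, but $\gd F_n^*(0)$ is off by $\ln1.1$ for all $n$. In the simulations of \cite{KS} the iterates then appear to approach a wrong point. The successful choice was made by hand, with all three objectives in view. We ask how well nodes can do when they see only their own objectives and a limited number of bits about the others.

One answer is convolution with a common kernel, which commutes with sums. For Lipschitz functions of $d$ variables it loses a factor $\sqrt d$ against the Lasry--Lions envelope, and this loss is inherent to convolutions; see \cite{DBW} and \cite[Proposition V.2]{PPTG}. The closest lower bound for nonlinear methods that we know is due to Kornowski and Shamir \cite{KoS}. Under a translation invariance assumption, they show that smoothing with polynomially many nearby oracle queries loses the same factor, up to logarithms. Neither result restricts a node that may apply any nonlinear operation to its whole objective, and neither involves communication.

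In this paper we allow both, and find an all-or-nothing law. With three or more nodes, beating the Gaussian smoothness constant by a large enough constant factor takes as many bits, in order of magnitude as the accuracy goes to zero, as sending the objectives themselves. With fewer bits, the worst-case error in $\gd F^*$ is at least of the order one gets from uncoordinated envelopes (Theorem \ref{t:low}). For classes that allow unbounded gradients, a single instance then violates \eqref{eq:cons} on a set of positive measure (Theorem \ref{t:one}). We give schemes that match both thresholds, and show that two nodes face no such obstruction (Theorem \ref{t:up}).

The main difficulty is that a rule which nearly preserves sums of three functions need not be close to a linear rule. Our argument compares a function with an average of about $d$ others, and forming that average two terms at a time would multiply the error by $\log d$. We avoid this loss by routing the terms through an expander. The use of expanders for this purpose comes from the work of Kalton and Roberts on nearly additive set functions \cite{KR}. Here the routing must also be a Lipschitz function of the decision variable, uniformly in $d$.

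Section \ref{sec:pre} fixes the problem and Section \ref{sec:main} states the theorems. Section \ref{sec:dis} gives examples and consequences, and Section \ref{sec:conc} concludes. The theorems are proved in the appendices.

\section{Preliminaries}\label{sec:pre}
As in \cite{NEXT,KS}, nodes $1,\dots,I$ want to solve
\begin{equation}\label{eq:prob}
\min_{x\in\Kc}\ F(x)+G(x),\qquad F=\sum_{i=1}^If_i,
\end{equation}
where $G$ is convex with bounded subgradients, is known to all nodes, and is not approximated. Norms of vectors are Euclidean. We assume the following throughout.

\medskip\noindent{\bf Assumption A}\\
{\bf (A1)} $\Kc\subset\R^d$ is compact and convex with non-empty interior, and $d\ge2$;\\
{\bf (A2)} $\om:[0,\infty)\to[0,\infty)$ is continuous, concave, non-decreasing, and zero exactly at $0$;\\
{\bf (A3)} each $f_i$ lies in $\Cw=\{f:\R^d\to\R:\ |f(x)-f(y)|\le\om(\|x-y\|)\text{ for all }x,y\}$.

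\medskip
An \emph{instance} is a tuple $(f_1,\dots,f_I)\in\Cw^I$. It is \emph{cancelling} if $F\equiv0$. The choice $\om(\rho)=\rho$ corresponds to bounded gradients, while $\om(\rho)/\rho\to\infty$ as $\rho\to0$ allows unbounded ones. By (A2), for all $r>0$ and $\rho\ge0$,
\begin{equation}\label{eq:om}
\om(r)\min\{1,\rho/r\}\le\om(\rho)\le\om(r)\max\{1,\rho/r\}.
\end{equation}
An accuracy of order $\om(r)$ corresponds to the length scale $r$. Two smoothness constants appear at this scale:
\[
\Lambda_1(r)=\frac{\om(r)}{r^2},\qquad\Lambda_d(r)=\frac{d\,\om(r/\sqrt d)}{r^2}.
\]
The first is that of the Lasry--Lions envelope and the second that of Gaussian convolution. By \eqref{eq:om}, $\sqrt d\le\Lambda_d(r)/\Lambda_1(r)\le d$. We write $C$ for absolute constants that may change from line to line.

\section{Main Result}\label{sec:main}
We first define the admissible ways of forming approximations. We then state the lower bounds and the schemes that match them.

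\subsection{Approximation Schemes}
Measurability on $\Cw$ refers to the topology of locally uniform convergence.

\begin{definition}\label{d:scheme}
An \emph{$(\ep,L,b)$-scheme} gives each node $i$ a message $a_i=a_i(f_1,\dots,f_I)\in\{0,1\}^b$, after which the node forms a function $f_i^*=S_i(f_i,a_i)$. The maps $a_i$ and $(f,a,x)\mapsto S_i(f,a)(x)$ are Borel. For every instance and every $i$, we require that on $\Kc$
\[
|f_i^*-f_i|\le\ep\qquad\text{and}\qquad\gd f_i^*\text{ is }L\text{-Lipschitz}.
\]
We write $F^*=\sum_if_i^*$.
\end{definition}

The messages may come from a coordinator that sees all the objectives. Hence the definition covers interactive protocols, on any graph, in which what a node receives can be encoded in $b$ bits. The rules $S_i$ may be nonlinear, non-local, and different at different nodes.

\subsection{Lower Bounds}

\begin{theorem}\label{t:low}
There are an absolute constant $c>0$ and a constant $c_\Kc>0$, depending only on $\Kc$, with the following property. Let $I\ge3$ and $0<r\le c_\Kc$, and consider an $(\ep,L,b)$-scheme with
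\begin{equation}\label{eq:hyp}
\ep\le c\,\om(r),\qquad L\le c\,\Lambda_d(r),\qquad b\le c_\Kc\,r^{-d}.
\end{equation}
Then there are a cancelling instance of compactly supported $C^\infty$ functions and a point $x_0$ with $B(x_0,5r)\subset\Kc$ such that
\[
\|\gd F^*(x_0)\|\ge c\,I\,\frac{\om(r)}r.
\]
\end{theorem}

The instance above depends on $r$, whereas \eqref{eq:cons} asks only for convergence on each fixed instance. When unbounded gradients are allowed, this weaker requirement fails too.

\begin{theorem}\label{t:one}
Let $I\ge3$, and suppose $\om(\rho)/\rho\to\infty$ as $\rho\to0$. Consider positive numbers $r_n\to0$ and a sequence of schemes such that, for infinitely many $n$, the $n$th scheme satisfies \eqref{eq:hyp} with $r=r_n$. Then there is one cancelling instance for which
\[
\limsup_{n\to\infty}\|\gd F_n^*(x)\|=\infty
\]
for all $x$ in a subset of $\Kc$ of positive Lebesgue measure.
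\end{theorem}

Both theorems are proved in Appendix \ref{app:a}.

\begin{rmk}
The objectives in Theorem \ref{t:one} lie in $\Cw$, but we do not claim that they are differentiable. The theorem does not contradict \cite[Theorem 3.1]{KS}. It shows when the hypothesis \eqref{eq:cons} cannot be guaranteed over the whole class.
\end{rmk}

\subsection{Matching Schemes}

\begin{theorem}\label{t:up}
Let $0<r\le1$. Schemes with the parameters below exist, where $C_\Kc$ depends only on $\Kc$. On every instance for which $\gd F$ is $M$-Lipschitz on $\R^d$, they satisfy the bound in the last column.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|c|}\hline
&nodes&$\ep$&$L$&$b$ at most&$\max_\Kc\|\gd F^*-\gd F\|$ at most\\\hline
(a)&any $I$&$\om(r)$&$2\Lambda_d(r)$&$0$&$Mr$\\\hline
(b)&$I=2$&$2\om(r)$&$\Lambda_1(r)$&$0$&$C\sqrt{M\om(r)}$\\\hline
(c)&any $I$&$10\om(r)$&$3\Lambda_1(r)$&$C_\Kc Ir^{-d}$&$C\big(\sqrt{MI\om(r)}+I\om(r)\big)$\\\hline
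\end{tabular}
\end{center}
For any $I$, the rule used in (b) gives $\|\gd F^*\|\le5I\om(r)/r$ on cancelling instances.
\end{theorem}

The proof is in Appendix \ref{app:b}. Each entry of the last column vanishes as $r\to0$, so each scheme gives \eqref{eq:cons} uniformly on $\Kc$.

\section{Discussions}\label{sec:dis}
Here we specialize the bounds, describe their effect on problem \eqref{eq:prob}, and explain their scope.

\subsection{Examples of Moduli}

\begin{ex}[H\"older objectives]
Let $\om(\rho)=\rho^\gamma$ with $0<\gamma\le1$. The case $\gamma=1/2$ describes the square-root singularity in \cite[Example 4.7]{KS}. Apply the theorems with $r$ equal to suitable multiples of $\ep^{1/\gamma}$. Fix $\Kc$ and $I\ge3$, and require that the worst gradient error over instances with $M\le1$ tend to zero with $\ep$. There are constants $c_\gamma,C_\gamma>0$, depending only on $\gamma$, such that:
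\begin{itemize}
\item if $L\ge C_\gamma d^{1-\gamma/2}\ep^{1-2/\gamma}$, no communication is needed;
\item if $C_\gamma\ep^{1-2/\gamma}\le L\le c_\gamma d^{1-\gamma/2}\ep^{1-2/\gamma}$, then $b=\Theta(\ep^{-d/\gamma})$ bits are necessary and sufficient.
\end{itemize}
The second range is non-empty once $d$ is large. Within it, a scheme with too few bits has error $\Omega(I\ep^{1-1/\gamma})$, and this order is attained with no bits at all.
\end{ex}

\begin{ex}[Logarithmic singularities]
Terms such as $x\log x$ occur in the motivating example and in the resource allocation objective of \cite{KS}. Up to a constant, they have modulus $\om(\rho)=\rho\ln(e/\rho)$ for $\rho\le1$. Then $\Lambda_d(r)=\sqrt d\,\ln(e\sqrt d/r)/r$, and the error in Theorem \ref{t:low} is $cI\ln(e/r)$. It grows as the approximations become more accurate.
\end{ex}

\subsection{False Local Minima}
The gradient error can create a local minimum at a point that is far from stationary for the original problem.

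\begin{corollary}
For the instance in Theorem \ref{t:low}, there is a convex $G$ with bounded subgradients such that every subgradient of $F+G$ has norm at least $cI\om(r)/(2r)$, while $F^*+G$ has a local minimizer in the interior of $\Kc$.
\end{corollary}
\begin{proof}
Write $\gd F^*(x_0)=\eta v$ with $\|v\|=1$ and $\eta\ge cI\om(r)/r$. Take $\lambda>\max_\Kc\|\gd F^*\|$ and
\[
G(x)=-\tfrac\eta2\langle v,x\rangle+\lambda\operatorname{dist}(x,x_0+\R v).
\]
Every subgradient of $F+G=G$ has component $-\eta/2$ along $v$. The function $\phi(s)=F^*(x_0+sv)-\eta s/2$ has $\phi'(0)>0$. Also $\phi(-5r)>\phi(0)$, because $|F^*|\le I\ep\le\eta r$. So $\phi$ has a local minimizer $s_0\in(-5r,0)$. Near $x_0+s_0v$, projecting onto the line does not increase $F^*+G$, so this point is a local minimizer.
\end{proof}

\subsection{Effect of Localization}
Consider the block structure of \cite[Section 3.1]{KS}, with approximations that keep the dependency sets. If each $f_i$ depends on at most $d_0$ coordinates, Gaussian convolution with standard deviation $r/\sqrt{d_0}$ has accuracy $\om(r)$ and constant $2\Lambda_{d_0}(r)$, by the proof of Theorem \ref{t:up}(a). Conversely, Theorem \ref{t:low} applies to any block of dimension at least two that is shared by three or more nodes: use objectives that depend only on that block, and freeze the other blocks. Localization therefore replaces $d$ by a local dimension.

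\subsection{Comparison to Kornowski and Shamir}
The bound of \cite{KoS} concerns one function and disappears when oracle queries are unlimited. Ours needs three functions and allows unlimited queries. Like theirs, it restricts the smooth approximations one can build, and is not an iteration bound for all optimization algorithms. In particular, Definition \ref{d:scheme} requires that a node can evaluate $f_i^*$ throughout $\Kc$ by itself. Methods that communicate anew at each evaluation point are outside its scope.

\section{Conclusion}\label{sec:conc}
We determined how smooth the approximations in the framework of \cite{KS} can be when they must preserve the gradient of the sum over a whole class of objectives. Two nodes can attain the dimension-free constant without communicating. For three or more nodes with H\"older objectives, Gaussian convolution is optimal up to a constant factor until the communication reaches the order of a full description of the objectives. We have not optimized the constants, and the sharp dependence on $d$ and $I$ of the coefficient of $r^{-d}$ remains open.

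\appendix
\section{Proof of the Lower Bounds}\label{app:a}
We begin with a roadmap. Any accurate approximation of a Gaussian bump has a slope of constant order on its side. Proposition \ref{p:dec} splits the bump into three kinds of pieces:
\begin{itemize}
\item pieces with a threefold rotational symmetry, whose approximations have no slope on average;
\item flows along the edges of an expander, whose slopes cancel in pairs;
\item the difference of a function and its shift by $d^{-1/2}$, whose slope is small when $L\ll\Lambda_d$.
\end{itemize}
The slopes cannot then be nearly additive, and Proposition \ref{p:cell} turns this into a random cancelling triple that defeats all rules without messages. Proposition \ref{p:many} plants independent triples in about $r^{-d}$ cells, so that a short message says little about a typical cell. This is a direct-sum argument of the kind used in \cite{BJKS}. Theorem \ref{t:one} follows by superposing many scales. Planar test functions repeated across coordinates also appear in \cite{HR}, in a lower bound for linear projections.

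\subsection{Notations}
Replace $f$ by $f(r\,\cdot)/\om(r)$ and $\om$ by $\om(r\,\cdot)/\om(r)$. Until Section \ref{s:final} we may thus assume $r=1$ and $\om(1)=1$. We use the following notation.
\begin{itemize}
\item $w=d^{-1/2}$ and $\Lambda=\Lambda_d(1)=\om(w)/w^2\in[1,d]$.
\item $x=(t,y)$ with $t\in\R$ and $y\in\R^{d-1}$; $e_1$ is the direction of $t$; and $\tau_sf=f(\cdot-se_1)$.
\item $k$ is the largest perfect square with $k\le d-1$, so that $k\ge d/4$; and $[k]=\{1,\dots,k\}$.
\item $g(x)=e^{-\|x\|^2/2}$.
\item $\Bc=\{f:\ 16f\in\Cw,\ |f|\le1/16\}$. This set is invariant under rigid motions and sign changes.
\item $c_0\in(0,1/63]$ is an absolute constant fixed in Section \ref{s:cell}; $c=c_0/20$; $A=d^2/c_0$; and $\Omega_j=[-A-j,A+j]^d$.
\end{itemize}
A \emph{rule} is a Borel map $S$ such that, for every $f\in\Bc$, the function $Sf$ satisfies $|Sf-f|\le c_0$ and has a $c_0\Lambda$-Lipschitz gradient on $\Omega_2$. By Fact \ref{f:lan} with $\rho=1$, we have $\|\gd Sf\|\le d$ on $\Omega_1$.

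\subsection{Key Propositions}

\begin{proposition}\label{p:dec}
There is an absolute constant $C_1\ge1$ such that for each $s\in[0,1]$ there are functions $h_j$, $\phi_{jl}$ $(j,l\in[k])$ and $u$, measurable in $s$, with
\begin{equation}\label{eq:dec}
\tau_sg=h_j+\sum_{l\in[k]}\phi_{jl}+u-\tau_wu\qquad\text{for every }j\in[k],
\end{equation}
and with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $h_j$ is invariant under rotation of the $(t,y_j)$-plane by $2\pi/3$.
\item $\phi_{jl}=-\phi_{lj}$, and for each $j$ at most eight of the $\phi_{jl}$ are non-zero.
\item All these functions are $C_1$-Lipschitz and bounded by $C_1$. Moreover $|u|\le C_1w$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{p:cell}
There is a random element $X=(\varphi_1,\varphi_2,\varphi_3,Z,V)$, with $\varphi_j\in\Bc$, $\varphi_1+\varphi_2+\varphi_3=0$, $Z\in\Omega_0$ and $\|V\|=1$, such that $\E\varphi_j(x)=0$ for all $x$, $\E[V\mid Z]=0$, and for any three rules $S_1,S_2,S_3$,
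\[
\E\Big\langle V,\sum_{j=1}^3\gd(S_j\varphi_j)(Z)\Big\rangle\ge c_0.
\]
\end{proposition}

To plant this triple, let $\chi$ be a $1$-Lipschitz function with values in $[0,1]$, equal to $1$ on $\Omega_3$ and to $0$ outside $\Omega_4$. Let $\Pi f$ be the convolution of $\chi f$ with a fixed smooth probability density supported in $B(0,\delta)$, where $\delta\le1/2$ and $\om(\delta)\le c_0$. The map $\Pi$ is linear. For $f\in\Bc$, the function $\Pi f$ is smooth, bounded by $1/16$, and supported in the interior of $\Omega_5$. It has modulus $\om/8$ by \eqref{eq:om}, and $|\Pi f-f|\le c_0/2$ on $\Omega_2$.

Suppose $\Kc$ contains $N$ translates of $\Omega_5$ with disjoint interiors, called \emph{cells}. Draw independent copies $X^1,\dots,X^N$ of $X$, each expressed in coordinates centered at its own cell. Form $\lfloor I/3\rfloor$ groups of three nodes. For the $j$th node $i$ of each group let $p_i=\sum_\nu\Pi\varphi_j^\nu$, and for the remaining nodes let $p_i=0$. Then $\sum_ip_i=0$ and $\E p_i=0$. Each $p_i$ has modulus $\om/4$, since at most two cells contribute to $p_i(x)-p_i(x')$.

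\begin{proposition}\label{p:many}
Let $(o_1,\dots,o_I)$ be random continuous functions that are uniformly bounded, have mean zero, and are independent of $(X^\nu)_\nu$. Suppose $f_i=p_i+o_i$ always lies in $\Cw$. Then every $(c,c\Lambda,b)$-scheme with $b\le c^2N/d^2$ satisfies
\[
\frac1N\sum_{\nu=1}^N\E\|\gd F^*(Z^\nu)\|\ge2cI,\qquad\text{and always}\quad\|\gd F^*(Z^\nu)\|\le dI.
\]
\end{proposition}

\subsection{Proof of Proposition \ref{p:dec}}
\emph{Step 1: the symmetric pieces.}
Modulo $2\pi/3$, the angles $0,\pi/2,\pi,3\pi/2$ are at mutual distance at least $\pi/6$. Since $\arctan(1/5)<\pi/12$, there is a smooth $2\pi/3$-periodic function $m_0$ with $|m_0|\le1$ that equals $\cos\theta$ within $\arctan(1/5)$ of each of these four angles. In polar coordinates $(\rho,\theta)$ of the $(t,z)$-plane, put $m=\rho\,m_0(\theta)$. Then $m$ is invariant under rotation by $2\pi/3$, and
\[
|m|\le\rho,\quad\|\gd m\|\le C,\quad\|\gd^2m\|\le C/\rho,\qquad m(t,z)=t\ \text{ unless }\ |t|/5<|z|<5|t|.
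\]
Define $h_j(x)=\exp\big(-\|x\|^2/2-s^2/2+s\,m(t,y_j)\big)$. It satisfies (a). It is bounded and Lipschitz with absolute constants, since $h_j\le e^{\|x\|-\|x\|^2/2}$ and $\|\gd h_j\|\le(\|x\|+C)h_j$.

The difference $q_j=\tau_sg-h_j$ factors as $q_j(x)=\psi(x)\alpha(t,y_j)$, where
\[
\psi(x)=e^{-t^2/4-\|y\|^2/2},\qquad\alpha(t,z)=e^{-s^2/2-t^2/4}\big(e^{st}-e^{s\,m(t,z)}\big).
\]
On the support of $\alpha$ we have $|t|\le\rho\le6|t|$. The factor $e^{-t^2/4}$ absorbs $e^{6|t|}$ times any fixed polynomial in $t$. Hence for $t\ne0$,
\begin{equation}\label{eq:al}
|\alpha|\le C|t|,\qquad\|\gd\alpha\|\le C,\qquad\|\gd^2\alpha\|\le C/|t|.
\end{equation}

\emph{Step 2: the average is a short difference.}
Let $\bar q=\frac1k\sum_jq_j$ and $u=\sum_{n\ge0}\tau_{nw}\bar q$. The function $q_j$ is supported where $|t|\le5|y_j|$. So the sum is locally finite, $u-\tau_wu=\bar q$, and at each point at most $1+10|y_j|/w$ translates of $q_j$ contribute. By \eqref{eq:al},
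\[
|q_j|\le C|y_j|e^{-\|y\|^2/2},\qquad\|\gd q_j\|\le C(1+\|y\|)e^{-\|y\|^2/2}\quad\text{a.e.}
\]
Since $k\ge d/4$, we have $\frac1k\sum_j|y_j|\le2w\|y\|$ and $\frac1k\sum_jy_j^2\le4w^2\|y\|^2$. Therefore
\begin{align*}
|u|&\le Cw\big(2\|y\|+40\|y\|^2\big)e^{-\|y\|^2/2}\le Cw,\\
\|\gd u\|&\le C(1+\|y\|)(1+20\|y\|)e^{-\|y\|^2/2}\le C\quad\text{a.e.}
\end{align*}
As $u$ is locally Lipschitz, it satisfies (c).

\emph{Step 3: from bounded functions on a cube to Lipschitz functions.}
We construct a linear map $T$ from functions $\Gamma:\{\pm1\}^k\to\R$ to functions on $\R^d$ such that
\begin{equation}\label{eq:T}
T(\xi\mapsto\xi_j)=q_j,\qquad\sup|T\Gamma|+\operatorname{Lip}(T\Gamma)\le C\|\Gamma\|_\infty.
\end{equation}
For $\mu\in[-\frac12,\frac12]^k$ let $\hat\Gamma(\mu)=\E\Gamma(\xi)$, where the $\xi_j$ are independent signs with means $\mu_j$. Then
\[
\partial_j\hat\Gamma(\mu)=\frac{\E[\Gamma(\xi)(\xi_j-\mu_j)]}{1-\mu_j^2}.
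\]
The variables $(\xi_j-\mu_j)/(1-\mu_j^2)^{1/2}$ are orthonormal. Bessel's inequality thus gives $\|\gd\hat\Gamma\|\le2\|\Gamma\|_\infty$, whatever $k$ is.

For $t\ne0$ put $\beta=\alpha/t+\partial_t\alpha$, so that $\partial_t(t\alpha)=t\beta$. By \eqref{eq:al} there is an absolute constant $B>0$ with $|\beta|\le B$ and $|\partial_z\beta|\le B/|t|$. Let $\mu_j(t,y)=\beta(t,y_j)/(2B)$, and define
\[
H(t,y)=\frac{2B}t\int_0^tt'\,\hat\Gamma\big(\mu(t',y)\big)\,dt',\qquad H(0,y)=0,\qquad T\Gamma=\psi H.
\]
If $\Gamma(\xi)=\xi_j$, then $\hat\Gamma=\mu_j$ and $H=\alpha(t,y_j)$, as required.

For general $\Gamma$, each $\mu_j$ depends on a different coordinate of $y$, so $\mu(t',\cdot)$ is $1/(2|t'|)$-Lipschitz. Also $\partial_tH=2B\hat\Gamma(\mu)-H/t$. For $t\neq0$ we get
\[
|H|\le B|t|\,\|\Gamma\|_\infty,\qquad|\partial_tH|\le3B\|\Gamma\|_\infty,\qquad\|\gd_yH\|\le2B\|\Gamma\|_\infty.
\]
The first bound makes $H$ continuous across $t=0$, so $H$ is $C\|\Gamma\|_\infty$-Lipschitz on $\R^d$. Since $\psi$, $|t|\psi$ and $|t|\,\|\gd\psi\|$ are bounded by absolute constants, \eqref{eq:T} follows.

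\emph{Step 4: the flows.}
Take the functions $\Gamma_{jl}$ of Lemma \ref{l:flow} and set $\phi_{jl}=T\Gamma_{jl}$. They satisfy (b) and (c), and by linearity $\sum_l\phi_{jl}=q_j-\bar q$. Together with $\tau_sg=h_j+q_j$ and $\bar q=u-\tau_wu$, this gives \eqref{eq:dec}.\qed

\subsection{Proof of Proposition \ref{p:cell}}\label{s:cell}
Put $\kappa=1/(400C_1)$ and $c_0=\kappa/63$.

\emph{Step 1: symmetrization.}
Draw independently a uniform orthogonal matrix $Q$, a uniform sign $\sigma$, and a uniform point $Z\in\Omega_0$. Let $V=\sigma Qe_1$ and $f^\circ=\sigma f(Q^T(\cdot-Z))$. Given three rules, define for $f\in\Bc$ and $\|x\|\le1$
\[
\Psi f(x)=\frac13\sum_{j=1}^3\E\big[\sigma\,(S_jf^\circ)(Z+Qx)\big],\qquad
\Phi(f)=\partial_t\Psi f(0)=\frac13\sum_{j=1}^3\E\big\langle V,\gd(S_jf^\circ)(Z)\big\rangle.
\]
Then $|\Psi f-f|\le c_0$, and $\gd\Psi f$ is $c_0\Lambda$-Lipschitz. We claim that for $f\in\Bc$:
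\begin{enumerate}[label=(\roman*)]
\item $\Phi(-f)=-\Phi(f)$;
\item $\Phi(f)=0$ if $f$ is invariant under rotation of a $(t,y_j)$-plane by $2\pi/3$;
\item $|\Phi(\tau_wf)-\Phi(f)|\le2c_0\Lambda w$;
\item $\int_0^1\Phi(\tau_sf)\,ds\ge f(0)-f(-e_1)-3c_0$.
\end{enumerate}
Substituting $-\sigma$ for $\sigma$ gives (i). For an orthogonal matrix $R$, the substitution $Q'=QR^T$ gives $\Psi(f\circ R)=(\Psi f)\circ R$. In case (ii), $\gd\Psi f(0)$ is therefore fixed by the rotation, and so is orthogonal to $e_1$.

For the other two claims, fix $s\in[0,1]$, condition on $(Q,\sigma)$, and let
\[
Y(z)=\frac13\sum_j\Big\langle V,\gd\big[S_j\big(\sigma f(Q^T(\cdot-z))\big)\big](z-sQe_1)\Big\rangle.
\]
Then $\partial_t\Psi f(-se_1)=\E Y(Z)$ and $\Phi(\tau_sf)=\E Y(Z+sQe_1)$. In both cases the gradient is evaluated in $\Omega_1$, so $|Y|\le d$. The total variation distance between $Z$ and $Z+sQe_1$ is at most $s\sqrt d/(2A)$. Hence
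\[
|\Phi(\tau_sf)-\partial_t\Psi f(-se_1)|\le sd^{3/2}/A\le c_0s.
\]
Taking $s=w$ and using $\Lambda\ge1$ gives (iii). Integrating over $s$ and using $|\Psi f-f|\le c_0$ gives (iv).

\emph{Step 2: reduction to triples.}
For $f_1,f_2,f_3\in\Bc$ with sum zero, call $D(f_1,f_2,f_3)=\Phi(f_1)+\Phi(f_2)+\Phi(f_3)$ the \emph{defect} of the triple.

Fix $s$ and $j$. By \eqref{eq:dec}, the functions $\kappa\tau_sg$, $-\kappa h_j$, $-\kappa\phi_{jl}$, $-\kappa u$ and $\kappa\tau_wu$ form a list $v_1,\dots,v_{12}$ with sum zero, after padding with zeros. Let $P_n=v_1+\dots+v_n$. By the choice of $\kappa$ and \eqref{eq:om}, all $v_n$ and $P_n$ lie in $\Bc$. By (i),
\[
\sum_{n=1}^{12}\Phi(v_n)=\sum_{n=1}^{12}D(P_{n-1},v_n,-P_n).
\]
Now average over $j\in[k]$. The terms with $h_j$ vanish by (ii), and those with $\phi_{jl}$ and $\phi_{lj}$ cancel by (i). Thus
\begin{equation}\label{eq:twelve}
\Phi(\kappa\tau_sg)-\Phi(\kappa u)+\Phi(\kappa\tau_wu)
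\end{equation}
is a non-negative combination of defects with total weight $12$.

Choose the integer $p\ge0$ with $2^p\le\om(w)/w<2^{p+1}$. We have $|u(x)-u(x')|\le2C_1\min\{w,\|x-x'\|\}$ and $|u|\le C_1w$. So by \eqref{eq:om}, $2^n\kappa u\in\Bc$ for $0\le n\le p$. For $f=\kappa u$ and for $f=-\kappa\tau_wu$ we may therefore write
\[
\Phi(f)-2^{-p}\Phi(2^pf)=\sum_{n=0}^{p-1}2^{-n-1}D(2^nf,2^nf,-2^{n+1}f).
\]
Adding these two identities to \eqref{eq:twelve} shows that
\[
\Delta(s)=\Phi(\kappa\tau_sg)-2^{-p}\big[\Phi(2^p\kappa u)-\Phi(\tau_w2^p\kappa u)\big]
\]
is a non-negative combination of defects with total weight at most $14$. Neither the triples nor the weights depend on the rules.

By (iii), the second term of $\Delta(s)$ has absolute value at most $\frac{2w}{\om(w)}\cdot2c_0\Lambda w=4c_0$. By (iv),
\[
\int_0^1\Delta(s)\,ds\ge\kappa(1-e^{-1/2})-7c_0\ge\kappa/3-7c_0=14c_0.
\]

\emph{Step 3: the random element.}
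Independently of $(Q,\sigma,Z)$, draw $s$ uniformly from $[0,1]$. Then draw a triple $(f_1,f_2,f_3)$ with probability equal to its weight in $\Delta(s)$ divided by $14$, and use $(0,0,0)$ with the remaining probability. Let $\varphi_j=f^\circ_{\pi(j)}$ for an independent uniform permutation $\pi$. The expectation in the proposition equals $\E D(f_1,f_2,f_3)\ge c_0$. The random sign $\sigma$ gives $\E\varphi_j(x)=0$ and $\E[V\mid Z]=0$.\qed

\subsection{Proof of Proposition \ref{p:many}}
Fact \ref{f:lan} with $\rho=1$ gives $\|\gd f_i^*\|\le1+2c+cd/2\le d$ on the copy of $\Omega_0$ in every cell. This proves the second claim.

Fix a node $i$. Let $U^\nu=\varphi_j^\nu$ if it is the $j$th node of a group, and $U^\nu=0$ if it is in no group. Put $W=(U^1,\dots,U^N,o_1,\dots,o_I)$, so that $f_i^*$ is a function of $(W,a_i)$. Write $\MI$ for mutual information in nats. Given $U^\nu$, the elements $X^\nu$ and $W$ are independent, so
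\[
J_\nu:=\MI(X^\nu;W,a_i\mid U^\nu)=\MI(X^\nu;a_i\mid W).
\]
Given $W$, the elements $X^1,\dots,X^N$ are independent. Hence
\begin{equation}\label{eq:info}
\sum_\nu J_\nu\le\MI(X^1,\dots,X^N;a_i\mid W)\le b.
\end{equation}

On cell $\nu$ define $S_i^\nu\varphi=\E[f_i^*\mid U^\nu=\varphi]$, using a regular conditional distribution. On that cell, $\E[f_i\mid U^\nu=\varphi]=\Pi\varphi$. So for almost every $\varphi$, the function $S_i^\nu\varphi$ is within $c+c_0/2\le c_0$ of $\varphi$ on $\Omega_2$ and has a $c\Lambda$-Lipschitz gradient. For $\varphi$ in the exceptional Borel null set, let $S_i^\nu\varphi$ be the output of node $i$ when it holds $\Pi\varphi$ in cell $\nu$ and the other nodes hold zero. Then $S_i^\nu$ is a rule.

Compare the law of $(X^\nu,W,a_i)$ with the law in which $(W,a_i)$ is redrawn conditionally on $U^\nu$ alone. Their relative entropy is $J_\nu$, so by Pinsker's inequality their total variation distance is at most $\sqrt{J_\nu/2}$. Under both laws $f_i^*$ has the same distribution, and so $|\langle V^\nu,\gd f_i^*(Z^\nu)\rangle|\le d$. Therefore
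\[
\E\langle V^\nu,\gd f_i^*(Z^\nu)\rangle\ge\E\langle V^\nu,\gd(S_i^\nu U^\nu)(Z^\nu)\rangle-d\sqrt{2J_\nu}.
\]
Sum over $i$. The first terms on the right contribute at least $c_0$ for each group, by Proposition \ref{p:cell}. They contribute zero for the remaining nodes, since $\E[V\mid Z]=0$. Now average over $\nu$, and use \eqref{eq:info}, the Cauchy--Schwarz inequality and $\lfloor I/3\rfloor\ge I/5$:
\[
\frac1N\sum_\nu\E\langle V^\nu,\gd F^*(Z^\nu)\rangle\ge\frac{c_0I}5-dI\sqrt{\frac{2b}N}\ge(4-\sqrt2)cI\ge2cI.\qed
\]

\subsection{Proof of Theorems \ref{t:low} and \ref{t:one}}\label{s:final}
We return to the original units. Cells have side $(2A+10)r$, and both bounds in Proposition \ref{p:many} are multiplied by $\om(r)/r$. Fix an axis-parallel cube of side $\ell$ in $\Kc$, and let
\[
\theta=\Big(\frac{\ell}{4A+20}\Big)^d,\qquad c_\Kc=\min\Big\{\frac\ell{2A+10},\ \frac{c^2\theta}{d^2}\Big\}.
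\]
For $r\le c_\Kc$ the cube contains $N\ge\theta r^{-d}$ cells, so \eqref{eq:hyp} implies $b\le c^2N/d^2$. Theorem \ref{t:low} follows from Proposition \ref{p:many} with $o_i=0$, on taking a suitable outcome and $x_0=Z^\nu$.

For Theorem \ref{t:one}, keep only the indices for which \eqref{eq:hyp} holds and $r_n\le c_\Kc$. Let $p^{(n)}$ be independent planted tuples at the scales $r_n$. Each $p_i^{(n)}$ has modulus $\om/4$ and is bounded by $\om(r_n)/16$. Because of the convolution in $\Pi$, it also has a deterministic Lipschitz constant $K_n<\infty$.

Since $\om(\rho)/\rho\to\infty$, we can inductively choose a subsequence, relabelled by $n\ge1$, and numbers $\infty=\rho_0>\rho_1>\cdots\to0$ such that
\[
K_n\rho\le2^{-n-2}\om(\rho)\ \text{ for }\rho\le\rho_n,\qquad\om(r_{n+1})\le2^{-n-1}\om(\rho_n).
\]
Then $f_i=\sum_np_i^{(n)}$ converges uniformly. Suppose $\rho=\|x-x'\|\in(\rho_m,\rho_{m-1}]$. The $m$th term contributes at most $\om(\rho)/4$ to $|f_i(x)-f_i(x')|$. Every other term contributes at most $2^{-n-2}\om(\rho)$, by the first condition if $n<m$ and by the second if $n>m$. So $(f_i)$ is always a cancelling instance.

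Apply Proposition \ref{p:many} at scale $r_n$ with $o_i=f_i-p_i^{(n)}$, and put $\eta_n=cI\om(r_n)/r_n$. For a uniformly random cell $\nu$, the variable $\|\gd F_n^*(Z^\nu)\|$ has mean at least $2\eta_n$ and is at most $d\eta_n/c$. It is thus at least $\eta_n$ with probability at least $c/d$.

The Lipschitz constant of $\gd F_n^*$ is at most $cI\Lambda_d(r_n)\le d\eta_n/r_n$. On the above event, $\|\gd F_n^*\|\ge\eta_n/2$ throughout $B(Z^\nu,r_n/(2d))$, and this ball lies in cell $\nu$. Consequently the set $E_n=\{x\in\Kc:\|\gd F_n^*(x)\|\ge\eta_n/2\}$ satisfies
\[
\E\operatorname{vol}(E_n)\ge\frac cd\,\theta\,\operatorname{vol}B\Big(0,\frac1{2d}\Big)>0\qquad\text{for all }n.
\]
Since $\Kc$ has finite volume, the reverse Fatou lemma gives $\E\operatorname{vol}(\limsup_nE_n)>0$. Fix an outcome for which $\limsup_nE_n$ has positive volume. As $\eta_n\to\infty$, this is the required instance.\qed

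\section{Proof of Theorem \ref{t:up}}\label{app:b}

\subsection{Part (a)}
This is the usual Gaussian smoothing \cite{DBW}, applied to a general modulus. Let $\zeta$ be a standard Gaussian vector, $\delta=r/\sqrt d$, and $f^*(x)=\E f(x+\delta\zeta)$. By Jensen's inequality, $|f^*-f|\le\om(r)$. For a unit vector $v$, write $\zeta=\zeta_vv+\zeta'$ with $\zeta'\perp v$. Since $\zeta_v^2-1$ has mean zero and is independent of $\zeta'$,
\[
\partial_v^2f^*(x)=\delta^{-2}\,\E\big[(\zeta_v^2-1)\big(f(x+\delta\zeta)-f(x+\delta\zeta')\big)\big].
\]
By \eqref{eq:om} and the Cauchy--Schwarz inequality, its absolute value is at most
\[
\delta^{-2}\om(\delta)\,\E\big[|\zeta_v^2-1|\max\{1,|\zeta_v|\}\big]\le2\Lambda_d(r).
\]
Finally, $\gd F^*(x)=\E\gd F(x+\delta\zeta)$ is within $Mr$ of $\gd F(x)$.

\subsection{Part (b)}
Rescale so that $r=\om(1)=1$. This replaces $M$ by $Mr^2/\om(r)$, and the claimed error becomes $C\sqrt M$. Let
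\[
T_\lambda f(x)=\inf_y\Big\{f(y)+\frac{\|x-y\|^2}{2\lambda}\Big\},\qquad T^\lambda f=-T_\lambda(-f).
\]
We use the odd part of Bernard's variant \cite{Ber} of the Lasry--Lions envelope:
\[
\Ec=T^1T_2T^1,\qquad Sf=\tfrac12\big(\Ec f-\Ec(-f)\big).
\]

Suppose $|f(x)-f(y)|\le4\max\{1,\|x-y\|\}$ for all $x,y$. Each factor of $\Ec$ preserves this property, and its infimum or supremum may be restricted to $\|x-y\|\le16$. So for two such functions,
\begin{equation}\label{eq:loc}
|\Ec f(x)-\Ec\tilde f(x)|\le\sup_{B(x,48)}|f-\tilde f|,
\end{equation}
and the same holds for $S$.

For $f\in\Cw$, \eqref{eq:loc} lets us truncate $f$ at a high level without changing $\Ec f$ near a given point. Fact \ref{f:ll} then shows that $\gd Sf$ is $1$-Lipschitz. Each factor of $\Ec$ preserves $\Cw$ and moves a function in $\Cw$ by at most $\sup_\rho(\max\{1,\rho\}-\rho^2/4)=1$. Two factors move it up and one moves it down, so $|Sf-f|\le2$. On a cancelling instance with $I$ nodes, Fact \ref{f:lan} with $\rho=1$ now gives $\|\gd F^*\|\le5I$, which is the last claim of the theorem.

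For an affine function $l$ with gradient $a$, completing the square gives
\begin{align*}
T_\lambda(f+l)(x)&=T_\lambda f(x-\lambda a)+l(x)-\lambda\|a\|^2/2,\\
T^\lambda(f+l)(x)&=T^\lambda f(x+\lambda a)+l(x)+\lambda\|a\|^2/2.
\end{align*}
The shifts and constants cancel in $\Ec$. Thus $\Ec(f+l)=\Ec f+l$, and $S(l-f)=l-Sf$.

Now let $I=2$ and $f_i^*=Sf_i$. If $M>1$, then $|F^*-F|\le4$ and $\gd(F^*-F)$ is $3M$-Lipschitz, so Fact \ref{f:lan} with $\rho=M^{-1/2}$ gives the claim. If $M\le1$, let $l$ be the tangent plane of $F$ at a point $x_0$. Its slope is at most $3$ by Fact \ref{f:lan}, so \eqref{eq:loc} applies to $f_2$ and $l-f_1$. These two functions differ by $F-l$, and $|F-l|\le M\|x-x_0\|^2/2$. Hence
\[
|F^*-l|=|Sf_2-S(l-f_1)|\le CM\qquad\text{on }B(x_0,1).
\]
This settles the case $M=0$. Otherwise Fact \ref{f:lan} with $\rho=\sqrt M$ gives $\|\gd F^*(x_0)-\gd F(x_0)\|\le C\sqrt M$.

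\subsection{Part (c)}
We encode the objectives in the manner of Kolmogorov and Tikhomirov \cite{KT}. Let $\Kc^+=\Kc+B(0,1)$, let $\Pc$ be a maximal $r$-separated subset of $\Kc^+$, and fix $z_0\in\Pc$. A volume comparison gives $3|\Pc|\le C_\Kc r^{-d}$. Since $\Kc^+$ is connected, so is the graph joining points of $\Pc$ at distance at most $2r$.

The \emph{code} of $f\in\Cw$ is the list of integers $\lfloor(f(z)-f(z_0))/\om(r)\rfloor$ for $z\in\Pc$. These differ by at most $2$ along each edge of a spanning tree, so $3|\Pc|$ bits specify the code. For each possible code, fix a function $\hat f\in\Cw$ that has this code and satisfies $\hat f(z_0)=0$. Let $g_i=S\hat f_i$, with $S$ from part (b) at scale $r$. On $\Kc^+$,
\[
|f_i-f_i(z_0)-\hat f_i|\le3\om(r),\qquad\text{and so}\qquad|f_i-f_i(z_0)-g_i|\le5\om(r).
\]

Every node receives all $I$ codes, and hence knows $\sum_jg_j$. Among the functions on $\R^d$ that are within $5I\om(r)$ of $\sum_jg_j$ on $\Kc^+$, let $\hat F$ minimize the Lipschitz constant of the gradient. A minimizer exists by the Arzel\`a--Ascoli theorem, and we fix one for each of the finitely many messages. Node $i$ outputs
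\[
f_i^*=f_i(z_0)+g_i+\frac1I\Big(\hat F-\sum_jg_j\Big).
\]
Since $\sum_jg_j$ is a candidate for $\hat F$, the gradient of $\hat F$ is $I\Lambda_1(r)$-Lipschitz. This gives the stated $\ep$ and $L$.

If $\gd F$ is $M$-Lipschitz, then $F-F(z_0)$ is also a candidate. In that case $F^*-F$ has a $2M$-Lipschitz gradient and is bounded by $10I\om(r)$ on $\Kc^+$. Fact \ref{f:lan} with $\rho=\min\{1,\sqrt{I\om(r)/M}\}$ completes the proof.\qed

\section{Technical Lemmas}
The proofs above use three standard facts. The first follows from Taylor's inequality in the direction of $\gd f(x)$.

\begin{fact}\label{f:lan}
If $\gd f$ is $L$-Lipschitz on the closed ball $B(x,\rho)$, then
\[
\|\gd f(x)\|\le\frac1\rho\sup_{B(x,\rho)}|f-f(x)|+\frac{L\rho}2.
\]
\end{fact}

\begin{fact}[Lasry and Lions \cite{LL}]\label{f:ll}
If $f:\R^d\to\R$ is bounded and uniformly continuous, then
\[
T^1T_2f(x)=\sup_z\inf_y\Big\{f(y)+\tfrac14\|z-y\|^2-\tfrac12\|x-z\|^2\Big\}
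\]
has a $1$-Lipschitz gradient.
\end{fact}

\begin{lemma}\label{l:flow}
Let $k$ be a perfect square. There are functions $\Gamma_{jl}=-\Gamma_{lj}:\{\pm1\}^k\to[-40,40]$ for $j,l\in[k]$, at most eight of them non-zero for each $j$, such that
\[
\sum_l\Gamma_{jl}(\xi)=\xi_j-\frac1k\sum_l\xi_l\qquad\text{for all }j\text{ and }\xi.
\]
\end{lemma}
\begin{proof}
The case $k=1$ is trivial. Otherwise take the Margulis--Gabber--Galil multigraph on $k$ vertices. It is $8$-regular with second eigenvalue at most $5\sqrt2$ \cite[Section 8]{HLW}. Hence every vertex set $J$ has at least $\frac{8-5\sqrt2}2\min\{|J|,k-|J|\}\ge\frac25\min\{|J|,k-|J|\}$ edges to its complement.

Fix $\xi$. The supplies $\xi_j-\frac1k\sum_l\xi_l$ sum to zero and lie in $[-2,2]$, so their total over $J$ has absolute value at most $2\min\{|J|,k-|J|\}$. By the max-flow min-cut theorem they can be routed with capacity $5$ on each edge. Let $\Gamma_{jl}(\xi)$ be the net flow from $j$ to $l$.
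\end{proof}

\end{document}
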